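\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{deff}{Definition}

\newcommand{\fa}{\mathscr F}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\bigo}{\mathcal O}
\newcommand{\test}{\mathcal H}
\newcommand{\ind}[1]{\mathbf I_{#1}}
\newcommand{\limd}{\stackrel{\mathrm d}{\to}}

\title{\textsc{A short proof of a central limit theorem for stochastic
approximation algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Renlund's version of Fabian's central limit theorem
for one dimensional stochastic approximation, with arbitrary step lengths,
random coefficients and either form of the Lindeberg condition. The proof
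consists of one recursive inequality for a one-sided distance to the normal
law. It needs no linearized process, no separate moment estimate, no
characteristic functions and no martingale limit theorem. We also include a
short proof of Renlund's almost sure limit theorem.
\end{abstract}

\tableofcontents

\section{Introduction and preliminaries}\label{prel}

This paper revisits \cite{Ren11}, where Renlund studies the fluctuations of the
following processes around their limits. Throughout, $\ex_n$ is conditional
expectation given the $\sigma$-field $\fa_n$ of a filtration, and $\ex[X;A]$
means $\ex[X\ind A]$.

\begin{deff}\label{def}
An adapted $[0,1]$-valued process $\{X_n\}$ is called a stochastic
approximation algorithm with drift $f:[0,1]\to\real$ if
\[ X_{n+1}=X_n+\gamma_{n+1}[f(X_n)+U_{n+1}] \]
for adapted sequences $\gamma_n$ and $U_n$, and there are positive constants
such that a.s.
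\[ \frac{c_l}n\leq\gamma_n\leq\frac{c_u}n,\quad |U_n|\leq K_u,\quad
|f(X_n)|\leq K_f,\quad |\ex_n(\gamma_{n+1}U_{n+1})|\leq\frac{K_e}{n^2}. \]
\end{deff}

Let $p$ be a zero of $f$ and write $f(x)=-h(x)(x-p)$. The error $Q_n=X_n-p$
then obeys
\begin{equation}\label{Q}
Q_n=\Big(1-\frac{\hat\gamma_n}{n}\Big)Q_{n-1}+\frac{\hat U_n}{n},\qquad
\hat\gamma_n=n\gamma_nh(X_{n-1}),\quad \hat U_n=n\gamma_nU_n.
\end{equation}
The main result of \cite{Ren11} is a central limit theorem for a general class
of recursions. It applies to a rescaling of \eqref{Q} in the regime
$\lim\hat\gamma_n\geq1/2$.

Our purpose is to give a simpler proof of that result, which is
Theorem~\ref{clt} below. The whole argument consists of the two elementary
lemmas in Section~\ref{lemmas} and the proof in Section~\ref{aclt}.
Section~\ref{note} compares it with earlier proofs, and Section~\ref{appl}
returns to the algorithms of Definition~\ref{def}. Section~\ref{alt}, which is
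independent of the rest, treats the regime $\lim\hat\gamma_n\in(0,1/2)$.

\subsection{Lemmas}\label{lemmas}

The first lemma is a form of Chung's lemma \cite{Chu54}. Its averaged version
goes back to \cite{Fab68}.

\begin{lemma}\label{chung}
Let $a>0$, $0<g_n\to\infty$ and $\sum_n1/g_n=\infty$. Let $c$, $d_n$ and $L_n$
be real numbers such that, for all large $n$,
\begin{equation}\label{chungineq}
d_{n+1}\leq(1-a/g_n)d_n+(c+L_n)/g_n.
\end{equation}
If $L_n\to0$, or if $g_n=n$ and $\frac1n\sum_{k=1}^nL_k\to0$, then
$\limsup_nd_n\leq c/a$.
\end{lemma}

\begin{proof}
Let $L_n\to0$ and $s>c/a$. For large $n$ we have
$d_{n+1}-s\leq(1-a/g_n)(d_n-s)$, where the factors $1-a/g_n$ are positive and
their product tends to $0$. Hence $\limsup_nd_n\leq s$.

In the second case, the averages $M_n=\frac1{n-1}\sum_{k<n}L_k$ satisfy
$M_{n+1}=(1-1/n)M_n+L_n/n$. Subtracting, we see that $d_n-M_n$ satisfies
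\eqref{chungineq} with $(1-a)M_n$ in place of $L_n$. Since $M_n\to0$, the first
case applies.
\end{proof}

\begin{deff}
Let $\test$ be the set of $C^3$ functions $\phi:\real\to[0,\infty)$ with
$|\phi'|,|\phi''|,|\phi'''|\leq1$.
\end{deff}

It will matter both that these functions are nonnegative and that they may be
unbounded.

\begin{lemma}\label{taylor}
For $\phi\in\test$ and $x,u\in\real$,
\[ \big|\phi(x+u)-\phi(x)-\phi'(x)u-\tfrac12\phi''(x)u^2\big|
\leq u^2\min\{1,|u|\}. \]
\end{lemma}

\begin{proof}
By Taylor's formula, the left hand side is $\frac12u^2|\phi''(y)-\phi''(x)|$
for some $y$ between $x$ and $x+u$.
\end{proof}

\section{A central limit theorem}\label{aclt}

Asymptotic normality of stochastic approximation was proved by Chung
\cite{Chu54} with moments, by Sacks \cite{Sac58} with a central limit theorem
for dependent summands, and by Fabian \cite{Fab68} with a recursion for
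characteristic functions. Later treatments such as \cite{Lel13,For15,Zha16}
rest on the martingale central limit theorem. Rates of convergence, under
stronger assumptions, are obtained in \cite{HWZM26,KS26}.

The following is Theorem~1 of \cite{Ren11}, which extends the one dimensional
case of Fabian's theorem to general step lengths.

\begin{theorem}\label{clt}
Let $g_n$ be numbers with $0<g_n\to\infty$ and $\sum_n1/g_n=\infty$. Let $Z_n$,
$\Gamma_n$ and $V_n$ be adapted real sequences such that, for $n\geq1$,
$\ex V_{n+1}^2<\infty$ and
\begin{equation}\label{rec}
Z_{n+1}=(1-\Gamma_{n+1}/g_n)Z_n+V_{n+1}/\sqrt{g_n}.
\end{equation}
Assume that there are constants $\Gamma>0$ and $\sigma^2>0$ such that a.s.
\begin{equation}\label{limits}
\Gamma_n\to\Gamma,\qquad \sqrt{g_n}\,\ex_nV_{n+1}\to0,\qquad
\ex_nV_{n+1}^2\to\sigma^2.
\end{equation}
Put $L_n(\delta)=\ex[V_{n+1}^2;V_{n+1}^2\geq\delta g_n]$, and assume that
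either
\begin{itemize}
\item[(i)] $L_n(\delta)\to0$ for every $\delta>0$, or
\item[(ii)] $g_n=n$ and $\frac1n\sum_{k=1}^nL_k(\delta)\to0$ for every
$\delta>0$.
\end{itemize}
Then
\[ Z_n\limd\mathrm N\Big(0,\frac{\sigma^2}{2\Gamma}\Big). \]
\end{theorem}

\begin{rem}
In \cite{Ren11}, $\ex_nV_{n+1}^2$ is also required to be bounded by a constant.
We keep only the consequence $\ex V_{n+1}^2<\infty$. As there, $Z_1$ need not
have any moments, $\Gamma_{n+1}$ need not be $\fa_n$-measurable, and the limits
\eqref{limits} need not be uniform.
\end{rem}

\begin{proof}
Let $Z$ have the law $\mathrm N(0,\sigma^2/(2\Gamma))$, and fix
$0<\epsilon<\min\{1,\Gamma/2\}$. In Part~1 we define a number $d_n$ that
compares $Z_n$ with $Z$. In Part~2 we show that it satisfies
\eqref{chungineq}, and in Part~3 we let $\epsilon\to0$.

\medskip\noindent\textbf{Part 1.}
Call the index $k$ \emph{good} if
\[ |\Gamma_k-\Gamma|\leq\epsilon,\qquad
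\sqrt{g_k}\,|\ex_kV_{k+1}|\leq\epsilon,\qquad
|\ex_kV_{k+1}^2-\sigma^2|\leq\epsilon. \]
Almost surely all large indices are good. So we can choose $m$, and then $K$,
such that the decreasing events
\[ A_n=\{|Z_m|\leq K\text{ and }m,\ldots,n\text{ are good}\}\in\fa_n,
\qquad n\geq m, \]
all have probability at least $1-\epsilon$. Define
\begin{equation}\label{d}
d_n=\sup_{\phi\in\test}\big(\ex[\phi(Z_n);A_n]-\ex\phi(Z)\big).
\end{equation}
Induction in \eqref{rec} shows that $\ex[|Z_n|;A_n]$ is finite. Since
$0\in\test$, and every $\phi\in\test$ has $\phi(0)\geq0$ and
$|\phi(x)-\phi(0)|\leq|x|$, we get
$0\leq d_n\leq\ex[|Z_n|;A_n]+\ex|Z|<\infty$. In the other direction,
$\sqrt{1+x^2}$ belongs to $\test$ and lies between $|x|$ and $1+|x|$, so
\begin{equation}\label{moment}
\ex[|Z_n|;A_n]\leq d_n+1+\ex|Z|.
\end{equation}

\medskip\noindent\textbf{Part 2.}
Let $\phi\in\test$, and let $n\geq m$ be such that $g_n>\Gamma$. Write $g=g_n$,
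$V=V_{n+1}$ and $B=1-\Gamma/g\in(0,1)$. Let $W$ be independent of $Z$ and
centered normal with variance $\sigma^2(1-\Gamma/(2g))$. Adding variances shows
that $BZ+W/\sqrt g$ has the same law as $Z$. The function
\[ \psi(x)=B^{-1}\ex\phi(Bx+W/\sqrt g) \]
is nonnegative and has $|\psi^{(j)}|\leq B^{j-1}$ for $j=1,2,3$. Thus
$\psi\in\test$ and $B\,\ex\psi(Z)=\ex\phi(Z)$, so that by \eqref{d}
\begin{equation}\label{one}
\ex[B\psi(Z_n);A_n]-\ex\phi(Z)\leq Bd_n.
\end{equation}

Next we exchange $W$ for $V$, by comparing both with
$T(x)=\phi(Bx)+\frac{\sigma^2}{2g}\phi''(Bx)$. Lemma~\ref{taylor} at the point
$Bx$, with $u=W/\sqrt g$, gives
\begin{equation}\label{two}
T(x)-B\psi(x)\leq\frac{\sigma^2-\ex W^2}{2g}+\frac{\ex|W|^3}{g^{3/2}}
\leq\frac\epsilon g
\end{equation}
for $n\geq n_0$, where $n_0$ depends on neither $\phi$ nor $x$. Now use
Lemma~\ref{taylor} at the point $BZ_n$, with $u=V/\sqrt g$, and bound
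$\min\{1,|u|\}$ by $\epsilon+\ind{\{V^2\geq\epsilon^2g\}}$. Conditioning on
$\fa_n$, and recalling that $n$ is good on $A_n$, we get
\begin{equation}\label{three}
\ex[\phi(BZ_n+V/\sqrt g)-T(Z_n);A_n]
\leq\frac{\epsilon}{g}+\frac{\epsilon}{2g}
+\frac{\epsilon(\sigma^2+\epsilon)+L_n(\epsilon^2)}{g}.
\end{equation}
The three fractions come from the linear term, the quadratic term and the
remainder, respectively.

Finally, on $A_{n+1}$ the variable $Z_{n+1}$ is within $\epsilon|Z_n|/g$ of
$BZ_n+V/\sqrt g$, so
$\phi(Z_{n+1})\leq\phi(BZ_n+V/\sqrt g)+\epsilon|Z_n|/g$ there. This bound is
nonnegative, so we may integrate it over the larger event $A_n$. By
\eqref{moment},
\begin{equation}\label{four}
\ex[\phi(Z_{n+1});A_{n+1}]-\ex[\phi(BZ_n+V/\sqrt g);A_n]
\leq\frac{\epsilon(d_n+1+\ex|Z|)}{g}.
\end{equation}

Integrate \eqref{two} at $x=Z_n$ over $A_n$, and add \eqref{one},
\eqref{three} and \eqref{four}. The left hand sides sum to
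$\ex[\phi(Z_{n+1});A_{n+1}]-\ex\phi(Z)$. Taking the supremum over $\phi$ and
using $\epsilon<\Gamma/2$, we obtain for all large $n$
\begin{equation}\label{key}
d_{n+1}\leq\Big(1-\frac{\Gamma}{2g_n}\Big)d_n
+\frac{C\epsilon+L_n(\epsilon^2)}{g_n},\qquad C=5+\sigma^2+\ex|Z|.
\end{equation}

\medskip\noindent\textbf{Part 3.}
Under either (i) or (ii), Lemma~\ref{chung} gives
$\limsup_nd_n\leq2C\epsilon/\Gamma$. If $\phi\in\test$ is bounded, then
\begin{equation}\label{last}
\ex\phi(Z_n)-\ex\phi(Z)\leq d_n+\epsilon\sup\phi.
\end{equation}
As $\epsilon$ is arbitrary, $\limsup_n\ex\phi(Z_n)\leq\ex\phi(Z)$. The same
holds for $(\sup\phi)-\phi\in\test$, and hence $\ex\phi(Z_n)\to\ex\phi(Z)$.
Every nonnegative smooth function with compact support is a multiple of a
bounded member of $\test$, so $Z_n\limd Z$.
\end{proof}

\subsection{A note on the relation to earlier proofs}\label{note}

The proof in \cite{Ren11}, adapted from \cite{Fab68}, has three components. It
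establishes the theorem for an auxiliary linear process, with constant
coefficient and centered noise, by comparing its characteristic function with a
recursively defined one. It bounds the second moment of that process. It then
modifies $\Gamma_n$ by Egoroff's theorem and shows that the modified process
and the linear one approach each other. Chung's lemma is used four times. The
proofs in \cite{Lel13,For15,Zha16}, each under its own hypotheses, also
separate a linear part from a remainder, and they quote the martingale central
limit theorem for the linear part. In \cite{HWZM26,KS26} the linear part is a
discrete Ornstein--Uhlenbeck process.

Here the single inequality \eqref{key}, for the original process, replaces all
three components. This is due to three properties of $\test$.
\begin{itemize}
\item[(a)] It is preserved by $\phi\mapsto\psi$, which gives the contraction
\eqref{one}.
\item[(b)] It contains a function above $|x|$. The error caused by
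$\Gamma_{n+1}\neq\Gamma$ is therefore controlled by $d_n$ itself, and the
contraction absorbs it. No moment bound has to be proved beforehand.
\item[(c)] Its members are nonnegative. Since \eqref{d} has no absolute value,
bad paths can be discarded at no cost, and no process has to be modified.
\end{itemize}

The ingredients are classical. Exchanging one noise term for a normal variable
is Lindeberg's method \cite{Lin22}, which L\'evy carried over to martingales.
Contraction toward a normal fixed point, measured by smooth test functions, is
the idea of Zolotarev's ideal metrics \cite{Zol76} and of the contraction
method \cite{NR04}; see \cite{KN14} for its use with P\'olya urns. In the proof
of Fabian and Renlund the factor $B$ arises in a similar way, from dividing a
difference of characteristic functions by $|t|$. Restriction to decreasing good
events is a familiar device for bounding second moments, see e.g.\ Lemma~3.1 of
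\cite{Lel13}. What we have not found in the literature is the one-sided
quantity \eqref{d}, which lets these ideas act in one estimate.

\subsection{Applications to stochastic approximation algorithms}\label{appl}

When the drift has several stable zeros, \eqref{limits} can only be expected on
an event such as $\{X_n\to p\}$. Conditional limit theorems for this situation
are known, see e.g.\ \cite{For15}. The proof above gives one with little
change.

\begin{corr}\label{cond}
Suppose that in Theorem~\ref{clt} the limits \eqref{limits} are only assumed
a.s.\ on an event $\Omega_0\in\sigma(\bigcup_n\fa_n)$ with $\pr(\Omega_0)>0$.
Then the conclusion holds under $\pr(\,\cdot\,|\,\Omega_0)$.
\end{corr}

\begin{proof}
Take $F\in\bigcup_n\fa_n$ with $\pr(F\triangle\Omega_0)\leq\epsilon$. Choose
$m$ and $K$ such that $F\in\fa_m$ and $\pr(\Omega_0\setminus A_n)\leq\epsilon$
for all $n\geq m$. In Parts~1 and~2, replace $A_n$ by $A_n\cap F$ and multiply
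$\ex\phi(Z)$ and $\ex\psi(Z)$ by $\pr(F)$. The same steps give \eqref{key}, and
\eqref{last} becomes
\[ \ex[\phi(Z_n);\Omega_0]-\pr(\Omega_0)\ex\phi(Z)\leq d_n+3\epsilon\sup\phi. \]
Conclude as in Part~3.
\end{proof}

For the algorithms of Definition~\ref{def} we rescale \eqref{Q} as in
Section~2.1 of \cite{Ren11}. The noise $V_n=\hat U_n$ is bounded, so (i) holds,
and $\ex_nV_{n+1}=\bigo(1/n)$. Suppose that $\hat\gamma_n\to\hat\gamma$ and
$\ex_n\hat U_{n+1}^2\to\sigma^2>0$ on $\Omega_0$, where both limits are
constants.
\begin{itemize}
\item If $\hat\gamma>1/2$, then $\sqrt n\,Q_n$ satisfies \eqref{rec} with
$g_n=n+1$ and $\Gamma=\hat\gamma-1/2$. Its limit law given $\Omega_0$ is
$\mathrm N(0,\sigma^2/(2\hat\gamma-1))$.
\item If $(\hat\gamma_n-1/2)\ln n\to0$ on $\Omega_0$, then
$\sqrt{n/\ln n}\,Q_n$, $n\geq2$, satisfies \eqref{rec} with
$g_n=(n+1)\ln(n+1)$ and $\Gamma=1/2$. Its limit law given $\Omega_0$ is
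$\mathrm N(0,\sigma^2)$.
\end{itemize}

\section{A limit theorem}\label{alt}

For completeness we also prove Theorem~2 of \cite{Ren11}, whose counterpart for
the Robbins--Monro procedure is due to Major and R\'ev\'esz \cite{MP73}. We
first obtain a crude rate and then feed it back into the recursion. This plan
is known; see the proof of Theorem~2.2 of \cite{Zha16}.

\begin{theorem}
Let $X_n$ be as in Definition~\ref{def}, let $Q_n$ and $\hat\gamma_n$ be as in
\eqref{Q}, and let $0<\alpha<1/2$. Then $n^\alpha Q_n$ has a finite limit a.s.\
on the event where $Q_n\to0$ and $\hat\gamma_n-\alpha=\bigo(|Q_n|+1/n)$.
\end{theorem}

\begin{proof}
The terms of the series $\sum_kk^\alpha\gamma_kU_k$ are uniformly
$\bigo(k^{\alpha-1})$, and their conditional means are $\bigo(k^{\alpha-2})$.
So it is the sum of an $L_2$-bounded martingale and an absolutely convergent
series, and it converges a.s. Fix a path in the stated event on which it
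converges, and let $R_n=\sum_{k>n}k^\alpha\gamma_kU_k\to0$.

Put $Y_n=n^\alpha Q_n$ and $S_n=Y_n+R_n$. By \eqref{Q}, for $n\geq2$ we have
$S_n-S_{n-1}=c_nY_{n-1}$, where
\[ c_n=(1-1/n)^{-\alpha}(1-\hat\gamma_n/n)-1=\bigo(|Q_n|/n+1/n^2). \]
Once $|R_{n-1}|\leq1$, this gives $1+|S_n|\leq(1+|c_n|)(1+|S_{n-1}|)$. Hence
\begin{equation}\label{growth}
Y_n=\bigo\Big(\exp\sum_{k=2}^n|c_k|\Big).
\end{equation}
Since $Q_n\to0$ we have $c_n=o(1/n)$, and \eqref{growth} gives
$Y_n=\bigo(n^{\alpha/2})$. Then $Q_n=\bigo(n^{-\alpha/2})$, so
$\sum_n|c_n|<\infty$, and now \eqref{growth} shows that $Y_n$ is bounded. The
increments of $S_n$ are therefore absolutely summable, and $Y_n=S_n-R_n$
converges.
\end{proof}

\end{document}
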